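# THE TRADE-OFF BETWEEN OVERRELAXATION AND RELATIVE ERRORS IN THE HYBRID PROJECTION-PROXIMAL POINT ALGORITHM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the relaxed hybrid projection-proximal point algorithm without inertia. The proximal parameters stay in a compact subset of $(0,\infty)$, the relaxation factors $\rho_k\le 2$ stay away from $0$, and the relative tolerances $\sigma_k$ stay away from $1$. If $\rho_k<2$ and $\sigma_k/(2-\rho_k)$ is monotone, then the algorithm converges weakly on every solvable maximal monotone inclusion if and only if $\sum(2-\rho_k)=\infty$ and $\sigma_k=O\big((2-\rho_k)\log\sum_{i\le k}(2-\rho_i)\big)$. If the tolerance is a positive constant and projections alternate with runs of reflections of nondecreasing lengths, then the exact condition is that the $j$th run have length $O(\sqrt{\log j})$. Both statements are cases of one criterion. Under the same regularity assumptions, the exact criterion for bounded skew-adjoint linear operators is a strictly weaker series condition.

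**Key words.** maximal monotone operator, proximal point, relative error, overrelaxation, reflection, weak convergence, counterexample

**AMS subject classifications.** 47J25, 65K05, 90C25

## 1. Introduction.

Let $H$ be a real Hilbert space and let $A:H\rightrightarrows H$ be maximal monotone, with $S:=A^{-1}(0)\neq\emptyset$ and resolvents $J_\lambda:=(I+\lambda A)^{-1}$. The relaxed form of the proximal point algorithm [13] is
$$x^{k+1}=(1-\rho_k)x^k+\rho_kJ_{\lambda_k}(x^k).$$
It converges weakly to a point of $S$ when $\inf\lambda_k>0$ and
$$0<\inf\rho_k\le\sup\rho_k<2;\tag{1.1}$$
see [6]. For constant $\lambda_k$ it is a Krasnosel'skii–Mann iteration, and (1.1) can be weakened to
$$\rho_k\in[0,2],\qquad \sum\rho_k(2-\rho_k)=\infty;\tag{1.2}$$
see [12] and [5, section 5].

Solodov and Svaiter [15] showed that the resolvent may be computed with a fixed relative error, provided that the iterate is then projected onto a separating hyperplane. Relaxed projections appear in [16]. Alvarez [1] combined this strategy with overrelaxation and inertia and proved weak convergence under (1.1). The later extensions [2, 7, 9] retain (1.1), at least asymptotically. It seems not to have been decided whether (1.2) suffices for the hybrid algorithm, even when the tolerances vanish. The nearest negative results concern other questions: exact splitting methods for which the analogue of (1.2) fails [14], and the boundedness of relaxed projections onto fixed sets [3, section 5].

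The main aim of this paper is to determine how accurate the proximal steps must be when $\rho_k$ approaches $2$. Let $\sigma_k$ be the tolerance at step $k$. Throughout, there is no inertia and
$$0<\inf\lambda_k\le\sup\lambda_k<\infty,\tag{1.3}$$
$$\inf\rho_k>0,\qquad\rho_k\le2,\qquad\sigma_k\ge0,\qquad\sup\sigma_k<1.\tag{1.4}$$
A step with $\rho_k=2$ is a reflection in the separating hyperplane. Given integers $0=k_0<k_1<\cdots$, group the steps into blocks $I_j:=\{k_j,\dots,k_{j+1}-1\}$ and set
$$\varepsilon_j:=2-\rho_{k_j},\quad\tau_j:=\sum_{k\in I_j}\sigma_k,\quad\gamma_j:=\max\{\tau_j,\tau_j^2\},\quad E_j:=\sum_{i\le j}\varepsilon_i,\quad\Gamma_j:=\sum_{i\le j}\gamma_i.\tag{1.5}$$
It will be shown that weak convergence holds whenever
$$E_j\to\infty\quad\text{and}\quad\gamma_j=O(\varepsilon_j\log E_j).\tag{1.6}$$
This condition is also necessary for convergence on all problems, provided that
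$$\sum_{k\notin\{k_0,k_1,\dots\}}(2-\rho_k)<\infty,\tag{1.7}$$
$$\varepsilon_j>0\ \text{for all }j,\ \text{and }(\gamma_j/\varepsilon_j)\text{ is monotone}.\tag{1.8}$$

Two cases illustrate the criterion. If $k_j=j$, then (1.7) is void and $\gamma_k=\sigma_k$. The tolerance may then exceed $2-\rho_k$ by a factor of order $\log E_k$, and by no more. For example, $2-\rho_k=1/(k+1)$ satisfies (1.2), yet the square-summable tolerances $\sigma_k=\log(k+1)/(k+1)$ can destroy convergence.

Suppose instead that $\sigma_k\equiv\sigma>0$, that each block consists of one projection followed by reflections, and that the block lengths $n_j$ are nondecreasing. Then (1.6) reads $n_j=O(\sqrt{\log j})$.

The second aim is to decide whether rotations are the worst case, as they are for the exact method with constant $\lambda_k$. They are not. Under (1.7) and (1.8), the exact condition for bounded skew-adjoint linear operators is
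$$\sum\frac{\varepsilon_j}{1+\Gamma_j}=\infty.\tag{1.9}$$
Blocks of length $n_j\sim\sqrt{\log j\,\log\log j}$ satisfy (1.9) but violate (1.6).

Section 2 describes the algorithm and proves the convergence theorems. Section 3 constructs the divergent sequences. Section 4 combines the two.

## 2. Relaxed projection-proximal iteration with variable relative error.

The scheme is the following.

$(\mathcal A_1)$ Given $x^k$, find $p^k\in H$ and $w^k\in A(p^k)$ such that
$$\|x^k-p^k-\lambda_kw^k\|\le\sigma_k\max\{\|x^k-p^k\|,\lambda_k\|w^k\|\}.\tag{2.1}$$

$(\mathcal A_2)$ If $w^k=0$, then $x^k=p^k\in S$, and the sequence is continued as a constant. Otherwise set
$$x^{k+1}:=x^k-\rho_k\beta_kw^k,\qquad\beta_k:=\langle w^k,x^k-p^k\rangle/\|w^k\|^2.\tag{2.2}$$

For $\sigma_k\equiv\sigma$ and $\rho_k<2$, this is the algorithm of [1] with $\alpha_k\equiv0$. The variables used there are $v^k=\rho_kw^k$ and $z^k=x^k+\rho_k(p^k-x^k)$.

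By [1, Lemma 2.1], the inequality $\|u-v\|\le\sigma\max\{\|u\|,\|v\|\}$ implies $(1-\sigma)\|v\|\le\|u\|\le\|v\|/(1-\sigma)$ and $\langle u,v\rangle\ge(1-\sigma)\|u\|\|v\|$. Hence $(\beta_k)$ stays in a compact subset of $(0,\infty)$. Set
$$g_k:=\beta_k\|w^k\|,\qquad f^k:=x^k-p^k-\beta_kw^k.$$
The vector $f^k$ is the component of the error in (2.1) orthogonal to $w^k$. Thus
$$\langle f^k,w^k\rangle=0,\qquad\|f^k\|\le C\sigma_kg_k.\tag{2.3}$$
In this section, $C$ and $c$ denote positive constants that do not depend on the iteration indices.

**THEOREM 2.1.** *Let $(x^k)$ be generated by (2.1)–(2.2), with $S\ne\emptyset$ and parameters satisfying (1.3) and (1.4). If (1.6) holds for some choice of blocks, then $w^k\to0$ strongly and $(x^k)$ converges weakly to a point of $S$.*

*Proof.* Assume that $w^k\ne0$ for all $k$, the other case being trivial. For $\bar x\in S$, monotonicity gives $\langle w^k,x^k-\bar x\rangle\ge\beta_k\|w^k\|^2$. Hence $g_k\le\|x^k-\bar x\|$ and
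$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\rho_k(2-\rho_k)g_k^2.$$
Consequently, $\|x^k-\bar x\|$ converges and
$$\sup g_k<\infty,\qquad\sum(2-\rho_k)g_k^2<\infty.\tag{2.4}$$

It suffices to prove that $g_k\to0$. Indeed, then $w^k\to0$ and $x^k-p^k\to0$. Every weak cluster point lies in $S$ by the weak-strong closedness of the graph of $A$, and Opial's lemma [11] applies.

The iterates will be compared with an exact trajectory whose proximal parameters are the $\beta_k$. These vary even when $\lambda_k$ is constant, so a bound that is uniform over variable steps is needed. Its proof uses the transportation formula for enlargements [4], which is verified directly below.

**LEMMA 2.2.** *Let $w\in A(p)$, $0<\beta_i\le\ell$, and $0<\rho_i\le2$. Define*
$$q^0:=p-\ell w,\qquad b^i:=(q^i-J_{\beta_i}q^i)/\beta_i,\qquad q^{i+1}:=q^i-\rho_i\beta_ib^i.$$
*Then $\beta_i\|b^i\|\le\ell\|w\|$ for all $i$.*

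*Proof.* We show by induction that each $q=q^i$ can be written as $q=y-\ell v$, where, for some $\nu\ge0$,
$$\ell\|v\|^2+\nu\le\ell\|w\|^2,\qquad\langle b'-v,a'-y\rangle\ge-\nu\quad\text{whenever }b'\in A(a').\tag{2.5}$$
For $i=0$, take $(y,v,\nu)=(p,w,0)$.

For the inductive step, drop the index $i$ and put $a:=q-\beta b$, so that $b\in A(a)$. By (2.5),
$$Z:=-\langle b-v,a-y\rangle=\langle b-v,\ell v+\beta b\rangle\le\nu.$$
Let $t:=\rho\beta/(\ell+\beta)$ and $\bar t:=2\beta/(\ell+\beta)$, so that $0<t\le\bar t\le1$. Define
$$y^+:=(1-t)y+ta,\qquad v^+:=(1-t)v+tb,\qquad\nu^+:=(1-t)(\nu-tZ)\ge0.$$
Then $y^+-\ell v^+=q-\rho\beta b$. For $b'\in A(a')$,
$$\langle b'-v^+,a'-y^+\rangle=(1-t)\langle b'-v,a'-y\rangle+t\langle b'-b,a'-a\rangle+t(1-t)Z\ge-\nu^+.$$
Moreover,
$$\ell\|v^+\|^2-\ell\|v\|^2\le\ell t\big(2\langle b-v,v\rangle+\bar t\|b-v\|^2\big)=t(2-\bar t)Z.$$
Thus $\ell\|v\|^2+\nu$ increases by at most $t[(1-\bar t+t)Z-\nu]\le0$. This completes the induction.

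Finally, $Z\le\nu$ reads $\beta\|b\|^2+(\ell-\beta)\langle b,v\rangle\le\ell\|v\|^2+\nu$. By (2.5), $\|v\|\le\|w\|$ and therefore $(\beta\|b\|-\ell\|w\|)(\|b\|+\|w\|)\le0$. □

**LEMMA 2.3.** *For $k\le i\le n$, let $0<\beta_i\le\ell$ and $0<\rho_i\le2$, and let $x^i,w^i,f^i$ be any vectors such that*
$$w^i\in A(x^i-\beta_iw^i-f^i),\qquad x^{i+1}=x^i-\rho_i\beta_iw^i.$$
*Set $d_i:=\ell\|w^k\|\|f^i\|+\beta_i|\langle w^i,f^i\rangle|$. Then*
$$\beta_n^2\|w^n\|^2\le18\ell^2\|w^k\|^2+4\|f^k\|^2+8\sum_{i=k}^nd_i.$$

*Proof.* Start the trajectory of Lemma 2.2 at time $k$, with $p=x^k-\beta_kw^k-f^k$ and $w=w^k$. Then $\|x^k-q^k\|\le2\ell\|w^k\|+\|f^k\|$. Put $h^i:=\beta_i(w^i-b^i)$. Monotonicity and Lemma 2.2 give
$$\langle h^i,x^i-q^i\rangle\ge\|h^i\|^2+\langle h^i,f^i\rangle\ge\|h^i\|^2-d_i.$$
It follows that $\|x^{i+1}-q^{i+1}\|^2\le\|x^i-q^i\|^2+4d_i$ and $\|h^n\|^2\le\|x^n-q^n\|^2+2d_n$. Now use $\beta_n\|w^n\|\le\|h^n\|+\ell\|w^k\|$. □

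Return to the algorithm. Lemma 2.3 and (2.3) yield
$$g_n^2\le Cg_k\Big(g_k+\sum_{i=k}^n\sigma_ig_i\Big)\qquad(k\le n).\tag{2.6}$$
Write $\hat g_j:=g_{k_j}$ and $\mu_j:=\max_{k\in I_j}g_k$. By (2.6), $\mu_j^2\le C\hat g_j(1+\tau_j)\mu_j$. Therefore
$$\sum_{k\in I_j}\sigma_kg_k\le\tau_j\mu_j\le C\gamma_j\hat g_j.\tag{2.7}$$

Suppose that $g_n\ge\delta>0$ for infinitely many $n$. Fix a large $m$, and take such an $n\in I_J$ with $J\ge m$. Set
$$L_j:=1+\sum_{i=j}^J\varepsilon_i\hat g_i\qquad(m\le j\le J+1).$$
By (2.6), (2.7), (1.6), and the boundedness of $(g_k)$,
$$\hat g_jL_j\ge c/\log E_J\qquad(m\le j\le J),\tag{2.8}$$
with $c$ independent of $m$ and $J$. Multiplying by $\varepsilon_j$ and summing gives $L_m^2\ge c(E_J-E_{m-1})/\log E_J$. The ratios $L_j/L_{j+1}$ are uniformly bounded, so (2.8) also gives
$$\sum_{j=m}^J\varepsilon_j\hat g_j^2\ge\frac{c}{\log E_J}\sum_{j=m}^J\frac{L_j-L_{j+1}}{L_j}\ge c'\,\frac{\log L_m}{\log E_J},$$
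where $c'>0$ is again independent of $m$ and $J$. Letting $J\to\infty$ shows that $\sum_{j\ge m}\varepsilon_j\hat g_j^2\ge c'/2$ for all large $m$. This contradicts (2.4). □

When $A$ is skew, Lemma 2.3 can also be applied backward in time.

**THEOREM 2.4.** *Let $A$ be bounded, linear, and skew-adjoint. Under (1.3), (1.4), and (1.7)–(1.9), the conclusions of Theorem 2.1 hold.*

*Proof.* By (1.9), $E_j\to\infty$. If $(\gamma_j/\varepsilon_j)$ is bounded, Theorem 2.1 applies. Otherwise $\Gamma_j\to\infty$, and $r_j:=\varepsilon_j/\gamma_j$, defined for large $j$, decreases to $0$. Note that
$$\varepsilon_j/\Gamma_j\le r_j\log(\Gamma_j/\Gamma_{j-1})\le\varepsilon_j/\Gamma_{j-1}.$$
Since $\varepsilon_j\le2$, the difference of the outer terms is summable. Thus
$$(1.9)\iff\sum r_j\log(\Gamma_j/\Gamma_{j-1})=\infty.\tag{2.9}$$

The reversed iteration satisfies the hypotheses of Lemma 2.3 for the maximal monotone operator $-A$. Its step from $x^{i+1}$ to $x^i$ has relaxation factor $2$, parameter $\rho_i\beta_i/2$, operator value $-w^i$, and error $f^i+(1-\rho_i/2)\beta_iw^i$. Hence, for $n\le k$,
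$$g_n^2\le Cg_k\Big(g_k+\sum_{i=n}^k(\sigma_i+2-\rho_i)g_i\Big)+C\sum_{i\ge n}(2-\rho_i)g_i^2.$$

Suppose that $g_n\not\to0$. By (2.4), we can fix $n$ such that the last term is strictly smaller than $g_n^2$. Take $k=k_j$ and use (2.7), (1.7), and the fact that $\varepsilon_i\le\gamma_i$ for large $i$. This gives
$$\hat g_jL_{j-1}\ge c\quad\text{for large }j,\qquad\text{where now }L_j:=1+\sum_{i\le j}\gamma_i\hat g_i.$$
It follows that $L_j^2-L_{j-1}^2\ge2c\gamma_j$ and $\gamma_j\hat g_j^2\ge c\log(L_j/L_{j-1})$. Therefore
$$\sum_{i\le j}\gamma_i\hat g_i^2\ge\tfrac c2\log\Gamma_j-C.$$
Summation by parts against the nonincreasing sequence $(r_j)$, together with (2.9), gives $\sum\varepsilon_j\hat g_j^2=\infty$. This contradicts (2.4). □

## 3. Sequences that do not converge weakly.

**THEOREM 3.1.** *Let $\lambda_k\equiv1$, and assume (1.4), (1.7), and $\Gamma_j\to\infty$. Suppose that $\varepsilon_j\le r(\Gamma_j)\gamma_j$ for all large $j$, where $r$ is a nonnegative nonincreasing function.*

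(i) *If $\liminf_{t\to\infty}r(t)\log t=0$, then there are a maximal monotone operator $A$ on $\ell^2$, with $0\in A(0)$, and a sequence generated by (2.1)–(2.2) that does not converge weakly.*

(ii) *If $\sum_ir(4^i)<\infty$, then such a sequence exists for a bounded skew-adjoint linear operator $A$.*

The errors will carry the iterate from slowly rotating planes to faster ones, until it visits one fixed plane. It is then stored in a slow subspace until the next visit. Moving a vector through infinitely many planes with a summable loss is familiar from counterexamples to strong convergence such as [8]. Here the vector must also return infinitely often.

*Proof.* In both cases $r(t)\to0$. Only indices $j$ beyond which the bound on $\varepsilon_j$ holds will be used, and $C$ now denotes an absolute constant.

Let $N:H\to H$ be nonexpansive with $N0=0$, and put $G:=(I-N)/2$. By Minty's theorem [10], the set $\{(z-Gz,Gz):z\in H\}$ is the graph of a maximal monotone operator $A$, and $0\in A(0)$. Call $x-\rho_kw$ a *successor* of $x$ at time $k$ if, for some $e\in H$,
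$$w=G(x-e),\qquad\langle e,w\rangle=0,\qquad\|e\|\le\sigma_k\|w\|.\tag{3.1}$$
This is a step of (2.1)–(2.2), with $p=x-e-w$ and $\beta=1$.

A *chain* is a sequence $(X^k)$ together with a successor of each $X^k$. Its *defect* is the sum of the distances from $X^{k+1}$ to the chosen successor of $X^k$.

**LEMMA 3.2.** *For every chain $(X^k)_{k\ge0}$ of defect $\Delta$, there is a sequence generated by (2.1)–(2.2) such that $\|x^k-X^k\|\le\Delta$ for all $k$.*

*Proof.* Let $(e,w)$ be the pair chosen at $X^k$. Define
$$K_ky:=(\langle w,y\rangle e-\langle e,y\rangle w)/\|w\|^2,$$
with $K_k:=0$ if $w=0$. Then $K_k$ is skew, $K_kw=e$, and $\|K_k\|\le\sigma_k<1$.

For each $x$, the contraction $v\mapsto G(x-K_kv)$ has a unique fixed point $W_k(x)$. The pair $(K_kW_k(x),W_k(x))$ satisfies (3.1), and $W_k(X^k)=w$. Since $W_k(x)\in A(x-(I+K_k)W_k(x))$ and $K_k$ is skew, monotonicity shows that $W_k$ is firmly nonexpansive. Hence $I-\rho_kW_k$ is nonexpansive. Take $x^0:=X^0$ and $x^{k+1}:=x^k-\rho_kW_k(x^k)$. □

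It therefore suffices to build a chain of defect less than $1/4$ whose component in a fixed plane $P_1$ has norm $1$ infinitely often and vanishes infinitely often.

*We may assume that $\rho_k=2$ for $k\notin\{k_0,k_1,\dots\}$.* Indeed, each chain below begins with an arbitrarily long rest, whose defect bound is valid for all relaxation factors. Afterwards it uses only vectors $w$ with $\|w\|\le1$. Restoring the true factors thus adds at most an arbitrarily small tail of the series (1.7).

We first construct chains for $N=U$, where $U$ is a linear orthogonal operator on an orthogonal sum of invariant subspaces. Put $D:=(I-U)/2$ and $T_k:=I-\rho_kD$. Then
$$\langle Dz,z\rangle=\|Dz\|^2,\qquad\|T_kz\|^2=\|z\|^2-\rho_k(2-\rho_k)\|Dz\|^2.\tag{3.2}$$
The summands include planes $P_i$, $i\ge1$, on which $U$ is the rotation of angle $\phi_i:=2\arcsin2^{-i}$. Thus $\|Dz\|=2^{-i}\|z\|$ on $P_i$. They also include a copy $P_0$ of $P_1$, in which we fix an orbit of unit vectors $\chi^k=U^k\chi^0$.

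Let $0<\omega\le1/2$ and $M\ge1$. A *carrier of type $(\omega,M)$* is a sequence of unit vectors $\xi^k$ in one summand other than $P_0$, on which $D$ is injective, such that $\xi^k$ is in the range of $D$ and
$$\|D\xi^k\|\ge\omega,\qquad\|D^{-1}\xi^k\|\le1/\omega,\qquad\|T_k\xi^k-\xi^{k+1}\|\le2(2-\rho_k)M^2\omega^2.$$
Suppose that $\omega\|z\|\le\|Dz\|\le\min\{M\omega,1/2\}\|z\|$ on a finite-dimensional summand. By (3.2), every normalized orbit $\xi^{k+1}=T_k\xi^k/\|T_k\xi^k\|$ in it is then a carrier. Carriers in finite-dimensional summands will always be chosen in this way.

Given carriers $\xi,\zeta$ of type $(\omega,M)$ in different summands, set
$$X^k(\theta,\psi):=\cos\psi\,(\cos\theta\,\xi^k+\sin\theta\,\zeta^k)+\sin\psi\,\chi^k,\qquad\theta,\psi\in[0,\pi/2].\tag{3.3}$$

**LEMMA 3.3.** (a) *If $\sum_{k'\le k<k''}\sigma_k\ge2M/\omega^2$, then there is a chain from $\xi^{k'}$ to $\zeta^{k''}$ of defect at most $3M^2\omega^2\sum_{k'\le k<k''}(2-\rho_k)$. Its error $e^k$ lies in the span of $UD^{-1}\xi^k$ and $UD^{-1}\zeta^k$.*

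(b) *For each large $j$, there are $j'>j$ with $\Gamma_{j'}\ge\omega^{-2}$ and a chain from $\xi^{k_j}$ to $\zeta^{k_{j'}}$ of defect at most*
$$3M^2\omega^2\sum_{j\le i<j'}\varepsilon_i\le CM^4\big(\omega^2+r(\Gamma_j)\big).\tag{3.4}$$

*In both cases the points have the form (3.3), $\|w^k\|\le1$, $\|e^k\|\le1/M$, and $e^k$ lies in the sum of the three summands involved.*

*Proof.* Let $x,x'$ be unit vectors such that
$$x'-x=Dh,\qquad\|h\|\le\sigma_k\|Dx\|/M.\tag{3.5}$$
Put $e:=Uh/2$ and $w:=D(x-e)=(x-Ux')/2$. Then $\|w\|\ge\|Dx\|/2$, so $\|e\|\le\sigma_k\|w\|$. The equality $\|x-2w\|=\|x\|$ gives $\langle w,x\rangle=\|w\|^2$, and (3.2) gives $\langle w,x-e\rangle=\|w\|^2$. Hence (3.1) holds, and $x$ has the successor
$$T_kx'+(1-\rho_k/2)(x-x').\tag{3.6}$$

At $x=X^k(\theta,\psi)$ one has $\|Dx\|\ge\mu:=\max\{\omega,\frac12\sin\psi\}$. Changing $\theta$ by $s$ requires $\|h\|\le|s|/\omega$. Changing $\psi$ by $s$, with $|s|\le\omega$, requires
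$$\|h\|\le|s|(\sin\psi+|s|)/\omega+2|s|\le5\mu|s|/\omega.$$
So (3.5) permits either of the changes
$$|\Delta\theta|\le\sigma_k\omega\mu/M\qquad\text{or}\qquad|\Delta\psi|\le\sigma_k\omega/(5M).\tag{3.7}$$
If $\rho_k=2$, then (3.6) is exactly the point (3.3) at time $k+1$ with the new angles. For any $\rho_k$, a step with $\psi=0$ and $|\Delta\theta|\le\sigma_k\omega^2/M$ has defect at most $3(2-\rho_k)M^2\omega^2$. This proves (a).

For (b), set $\kappa:=1/(1440M^2)$. We claim that, over a block $I_i$, the angle $\theta$ can be increased within $[0,\pi/2]$ by any amount up to $\kappa\omega^2\gamma_i$. Moreover, this can be done with $\psi=0$ at both ends and defect at most $3M^2\omega^2\varepsilon_i$.

If $\tau_i\le7$, keep $\psi=0$ and use $\tau_i\ge\gamma_i/7$.

If $\tau_i>7$, leave both angles unchanged at the first step. The other steps are reflections. Their tolerances have sum $s\ge\tau_i-1\ge6$, so $s^2\ge\gamma_i/2$. Split them into three consecutive groups, each with tolerance sum at least $s/6$. By (3.7), the first group can raise $\psi$ to
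$$\psi^*:=\min\{\pi/2,\ \omega s/(30M)\},$$
and the third can bring it back to $0$. During the second group $\mu\ge\psi^*/4$, so $\theta$ can increase by any amount up to
$$\frac{\omega s\psi^*}{24M}\ge\min\Big\{\frac\pi2,\frac{\omega^2s^2}{720M^2}\Big\}.$$
The claim follows.

Let $j'$ be the first index with $\kappa\omega^2\sum_{j\le i<j'}\gamma_i\ge\pi/2$. Then $\Gamma_{j'}\ge\omega^{-2}$. To obtain (3.4), use $\varepsilon_i\le r(\Gamma_j)\gamma_i$ for $j\le i<j'-1$, and $\varepsilon_{j'-1}\le2$. □

The chain in (b) will be called a *transfer*. Between $P_i$ and $P_{i+1}$, in either direction, we use the type $(2^{-i-1},2)$. Such a transfer satisfies
$$\text{defect}\le C\big(4^{-i}+r(\Gamma_j)\big),\qquad\Gamma_{j'}\ge4^{i+1}.\tag{3.8}$$

This bound is not small for small $i$, so the visit to $P_1$ needs a separate argument. A *shift summand* is a copy of $\ell^2(\mathbb Z)$, with basis $(\delta_s)$, on which $U\delta_s=\delta_{s-1}$.

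**LEMMA 3.4.** *For each $m\ge2$ there is a number $t(m)$ with the following property. If $\Gamma_j\ge t(m)$, then from any unit vector of $P_m$ at time $k_j$ there is a chain of defect at most $C2^{-m}$ that passes through a unit vector of $P_1$. It can be made to end at either*

(a) *a unit vector of $P_m$, at the beginning of a block; or*

(b) *the vector $(\delta_1-\delta_0)/\sqrt2$ of a given shift summand, at a time $\bar k$ such that $(2-\rho_{\bar k})+(2-\rho_{\bar k+1})\le2^{-m}$.*

*At each step, $X^k-e^k$ lies in the span of $P_m$, $P_1$, and the $\delta_s$ with $s\ge1$.*

*Proof.* Put $\eta:=2^{-m}$ and $\Lambda:=4\eta^{-3}+5$. Choose $t(m)$ large, with $2\Lambda^2r(t(m))\le\eta$. Let $J$ be the first index such that $\tau_j+\dots+\tau_J\ge\Lambda$. For $i\ge j$ with $\tau_i\le\Lambda$, one has $\varepsilon_i\le r(\Gamma_j)\Lambda\tau_i$.

If $\tau_J\le\Lambda$, let $V:=I_j\cup\dots\cup I_J$. Otherwise let $V:=I_J\setminus\{k_J\}$. In both cases,
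$$\sum_{k\in V}\sigma_k\ge4\eta^{-3}+4,\qquad\sum_{k\in V}(2-\rho_k)\le\eta,\qquad\sum_{k_j\le k<\min V}(2-\rho_k)\le3.$$

Until $V$ begins, follow a carrier of type $(\eta,1)$ in $P_m$, with $e=0$. The defect is at most $6\eta^2$. Since $\sigma_k<1$, the interval $V$ starts with two consecutive subintervals, each with tolerance sum at least $2\eta^{-3}$, and at least two steps remain after them. Apply Lemma 3.3(a) on each subinterval, with type $(\eta,1/\eta)$. The total defect is at most $3\eta$.

The first application leads to $P_1$. For (a), the second leads back to $P_m$, and a carrier is then followed to the end of $V$. For (b), let $\bar k$ be the time at which the second application ends, and use the target
$$\zeta^k:=(\delta_{\bar k-k+1}-\delta_{\bar k-k})/\sqrt2.$$
This is a carrier of the required type, because $\zeta^{k+1}=U\zeta^k$, $\|D\zeta^k\|=\sqrt3/2$, and $D^{-1}\zeta^k=\sqrt2\,\delta_{\bar k-k+1}$. For $k<\bar k$, both $\zeta^k$ and $UD^{-1}\zeta^k$ involve only $\delta_s$ with $s\ge1$. □

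*Construction for* (ii). Take $H=\bigoplus_{i\ge0}P_i$ and $N=U$. Then $A=(I-U)(I+U)^{-1}$ is bounded and skew-adjoint. Choose $2\le m_1<m_2<\cdots$ such that the numbers
$$\Delta_n:=2^{-m_n}+\sum_{i\ge m_n}r(4^i)$$
have a sum as small as desired.

Choose $j$ large, with $\Gamma_j\ge t(m_1)$ and $r(\Gamma_j)\le\Delta_1$. Then choose $i^*>m_1$ with $2k_j2^{-i^*}\le\Delta_1$. Rest at a unit vector of $P_{i^*}$ from time $0$ to time $k_j$, with $e=0$. This has defect at most $\Delta_1$. Transfer successively to $P_{i^*-1},\dots,P_{m_1}$. After the first of these transfers, the current value of $\Gamma$ is at least $4^{i^*}$. By (3.8), their total defect is at most $C\Delta_1$.

Suppose that the chain is at a unit vector of $P_{m_n}$ at time $k_j$, with $\Gamma_j\ge\max\{t(m_n),4^{m_n}\}$. Apply Lemma 3.4(a). Choose a new $i^*>m_{n+1}$ with $4^{i^*}\ge t(m_{n+1})$. Transfer one plane at a time out to $P_{i^*}$, and then back to $P_{m_{n+1}}$.

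By (3.8), each transfer between $P_i$ and $P_{i+1}$ starts with $\Gamma\ge4^i$. Hence this cycle has defect at most $C\Delta_n$, and it can be repeated with $n+1$ in place of $n$. The total defect can be made less than $1/4$, which proves (ii).

*Construction for* (i). The gradual return to slow planes is now too costly, and a nonlinear map replaces it. Fix a large integer $m_0$ and, for $n\ge1$, put
$$m_n:=m_0+n,\qquad\eta_n:=2^{-m_n},\qquad M_n:=4\eta_n^{-2}.$$
Let
$$H:=\bigoplus_{i\ge0}P_i\ \oplus\ \bigoplus_{n\ge1}\big(Y_n\oplus Q_n\oplus\mathbb Ru^n\big).$$
Here $Y_n$ is a shift summand with basis $(\delta^n_s)$, and $u^n$ is a unit vector fixed by $U$. The space $Q_n$ is a sum of $M_n$ planes, and $U$ rotates the $l$th one by $l\phi_{i_n}$. The integer $i_n$ will be chosen below, with $M_n2^{-i_n}\le1/2$. Consequently,
$$2^{-i_n}\|z\|\le\|Dz\|\le M_n2^{-i_n}\|z\|\qquad(z\in Q_n).$$

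Fix $a^n\in Q_n$ whose $l$th component has squared norm $\frac2{M_n}\big(1-\frac l{M_n+1}\big)$. Then $\|a^n\|=1$. Since the Fejér kernel is nonnegative,
$$\langle U^sa^n,a^n\rangle=\frac2{M_n}\sum_{l=1}^{M_n}\Big(1-\frac l{M_n+1}\Big)\cos(ls\phi_{i_n})\ge-\frac1{M_n}\qquad(s\ge0).\tag{3.9}$$

Set $b^n:=(a^n+\eta_nu^n)/\sqrt{1+\eta_n^2}$. Define $F:H\to H$ componentwise. On each of the mutually orthogonal planes spanned by $\delta_0^n$ and $b^n$, let
$$F(s\delta_0^n+tb^n):=\sqrt{s^2+t^2}\;b^n,$$
and on their common orthogonal complement let $F$ be the identity. Then $F$ is nonexpansive, and it fixes every point of the cone
$$\mathcal C:=\{z:\langle z,\delta_0^n\rangle=0\text{ and }\langle z,b^n\rangle\ge0\text{ for all }n\}.$$
Take $N:=UF$. A chain for $U$ is also a chain for $N$, as long as $X^k-e^k\in\mathcal C$ at each step.

Start at $X^0=b^1$, and suppose that the chain has reached $b^n$. Choose $j$ large, so that $k_j$ exceeds the current time, $\Gamma_j\ge t(m_n)$, and $M_n^4r(\Gamma_j)\le\eta_n$. The hypothesis of (i) and the monotonicity of $r$ give $\liminf_i i\,r(4^i)=0$. We can therefore choose $i_n>m_n$ such that
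$$M_n^4\,k_j\,2^{-i_n}\le\eta_n,\qquad i_n\,r(4^{i_n})\le\eta_n.\tag{3.10}$$
Write $\omega=2^{-i_n}$, $M=M_n$, and $\eta=\eta_n$. The $n$th cycle has five parts.

1. *Rest.* Stay at $b^n$, with $e=0$, until time $k_j$. Each step has defect at most $2M\omega$. Replace the last point by $a^n+\eta u^n$. By (3.10), the total defect is at most $C\eta$.

2. *Release.* Make a transfer of type $(\omega,M)$ from $a^n\in Q_n$ to $P_{i_n}$, and add $\eta u^n$ to all its points. Since $Du^n=0$, this is still a chain for $U$. By (3.4), its defect is at most $C\eta$.

   To check the cone condition, observe that a product of operators $T_k$ is a convex combination of powers of $U$. So the unnormalized orbit of $a^n$ obeys the lower bound in (3.9). By (3.2) and (3.4), its squared norm stays above $1-C\eta$, which is at least $1/4$ when $m_0$ is large. Thus $\langle\xi^k,a^n\rangle\ge-2/M$, and
   $$\langle X^k(\theta,\psi)+\eta u^n-e^k,\ a^n+\eta u^n\rangle\ge\eta^2-3/M>0.$$
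   The other constraints defining $\mathcal C$ hold trivially. Remove $\eta u^n$ from the last point, which adds $\eta$ to the defect. From now on, $\Gamma\ge4^{i_n}$.

3. *Acceleration.* Transfer successively from $P_{i_n}$ to $P_{i_n-1},\dots,P_{m_n}$. By (3.8) and (3.10), the defect is at most $C(4^{-m_n}+i_nr(4^{i_n}))\le C\eta$. All points and errors lie in $\bigoplus P_i\subset\mathcal C$.

4. *Visit.* Apply Lemma 3.4(b) with the shift summand $Y_{n+1}$. The chain visits $P_1$ and arrives at $(\delta_1^{n+1}-\delta_0^{n+1})/\sqrt2$, with defect at most $C\eta$. The last assertion of that lemma gives the cone condition.

5. *Capture.* Omitting the superscript $n+1$, continue with $e=0$ through the points
   $$(\delta_1-\delta_0)/\sqrt2,\qquad(\delta_0+b)/\sqrt2,\qquad b.$$
   The images of the first two under $N$ are $(\delta_0+Ub)/\sqrt2$ and $Ub$. For $e=0$, the successor of a unit vector $x$ is within $2-\rho_k$ of $Nx$. Moreover, $\|Ub-b\|\le2M_{n+1}2^{-i_{n+1}}\le2\eta_{n+1}$, by (3.10) for the next cycle. Hence the defect is at most $C\eta$.

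Neither the times nor the points of cycle $n$ depend on $i_{n+1},i_{n+2},\dots$, so the choices are consistent. The total defect is at most $C\sum\eta_n$, which is less than $1/4$ for large $m_0$. In every cycle, the $P_1$ component vanishes in part 1 and reaches norm $1$ in part 4. Lemma 3.2 completes the proof. □

## 4. Necessary and sufficient conditions.

Say that $(\rho_k,\sigma_k)$ is *safe* for a class of operators if every sequence generated by (2.1)–(2.2) converges weakly, for every operator of the class that has a zero, in every Hilbert space, and for every $(\lambda_k)$ satisfying (1.3).

**THEOREM 4.1.** *Assume (1.4), (1.7), and (1.8).*

(i) *The parameters are safe for maximal monotone operators if and only if (1.6) holds.*

(ii) *They are safe for bounded skew-adjoint linear operators if and only if (1.9) holds.*

*When either condition fails, the corresponding counterexample exists with $\lambda_k\equiv1$.*

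*Proof.* Sufficiency is given by Theorems 2.1 and 2.4. For necessity, there are three cases.

If $(E_j)$ is bounded, then $\sum(2-\rho_k)<\infty$. Let $A$ be the quarter turn in $\mathbb R^2$, and take exact steps with $\lambda_k\equiv1$ from $x^0\neq0$. Then
$$\|x^{k+1}\|^2=\big(1-\tfrac12\rho_k(2-\rho_k)\big)\|x^k\|^2,\qquad\|x^{k+1}-x^k\|=\rho_k\|x^k\|/\sqrt2.$$
The steps do not tend to zero, so the sequence diverges.

If $E_j\to\infty$ and $(\gamma_j/\varepsilon_j)$ is bounded, then (1.6) holds. So does (1.9), because $\Gamma_j=O(E_j)$ and $\sum\varepsilon_j/(1+E_j)=\infty$.

In the remaining case, $\Gamma_j\to\infty$ and $r_j=\varepsilon_j/\gamma_j$ decreases to $0$. For large $j$, define $r(t):=r_j$ on $(\Gamma_{j-1},\Gamma_j]$. Monotonicity gives $\Gamma_j\le E_j/r_j$, so
$$r(\Gamma_j)\log\Gamma_j\le r_j\log E_j+r_j\log(1/r_j).$$
If (1.6) fails, the right-hand side has lower limit $0$, and Theorem 3.1(i) applies. If (1.9) fails, then $\int^\infty r(t)\,dt/t<\infty$ by (2.9). Hence $\sum r(4^i)<\infty$, and Theorem 3.1(ii) applies. □

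*Remark 1.* The partial sums of $2-\rho_k$, known up to a bounded error, do not determine whether the parameters are safe. Fix $\sigma_k\equiv\sigma\in(0,1)$ and nondecreasing block lengths $n_j$. One projection per block, followed by reflections, is safe exactly when $n_j=O(\sqrt{\log j})$. Now take $2-\rho_k=1/n_j$ throughout the $j$th block, which changes the partial sums by at most $1$. Theorem 4.1, applied with blocks of one step, shows that this choice is safe exactly when $n_j=O(\log j)$.

*Remark 2.* Condition (1.7) allows $\rho_k<2$ for every $k$. The divergent sequences are then generated by the algorithm of [1], and they satisfy every hypothesis of [1, Theorem 2.2] except $\sup\rho_k<2$. Infinite dimension is essential when $\sum(2-\rho_k)=\infty$. Indeed, (2.4) then gives $\liminf g_k=0$. In finite dimension this yields a cluster point $\bar x\in S$, and $\|x^k-\bar x\|$ decreases to zero.

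*Remark 3.* Theorems 2.1 and 3.1 do not require (1.8), but without it they leave a gap. No characterization is claimed for arbitrary irregular parameters, or in the presence of inertia.
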